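\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ic}{\mathbin{\square}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{Beyond One Weight: Sharp Limits on Tuning\\ Bregman Divergence Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear quadratic regulator is tuned by multiplying the control cost by a weight $\rho$ and solving the Riccati equation again. Bregman divergence control, due to Hassibi, Hajar and Ghane, extends this equation to convex state and control costs $q$ and $r$ whose value function is quadratic. We determine for how many weights the extended equation can be solved with the costs $(q,\rho r)$. We assume that the state matrix is invertible, that the costs are closed, convex and positive away from the origin, and that $q$ is finite near the origin. If $q$ is even, as the framework requires, and is not quadratic, then there are \emph{at most two} such weights. This holds in every dimension, for any number of inputs, and without smoothness. The bound is sharp: when the input matrix is invertible, any two prescribed weights are attained by some such pair of costs, unless the state matrix is a stable multiple of the identity, in which case no two are. If evenness is dropped and $q$ is strongly convex and non-quadratic, the sharp bound becomes $2n$, where $n$ is the state dimension.
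\end{abstract}

\section{Introduction}

Much of the practical value of the Linear Quadratic Regulator (LQR) comes from the ease of tuning it. The designer fixes a measure of regulation error and a measure of control effort, and then varies their relative weight until the effort meets a budget. Every weight leads to a Riccati equation, so the entire trade-off curve is available \cite{AM,JSS}.

Hassibi, Hajar and Ghane \cite{HHG} showed that explicit infinite-horizon controllers also exist for certain non-quadratic convex costs $q$ and $r$. They write the state cost as a Bregman divergence and require the value function to be quadratic. This gives a Riccati-like equation and a nonlinear feedback law. The approach has been extended to $H_\infty$ control \cite{HGH} and to tracking \cite{HCHH}. In related work on converse optimality, the cost and value function are prescribed and the dynamics are constructed \cite{OISO}.

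It is noted in \cite{HHG,HCHH} that the two costs cannot be chosen independently: one of them is selected together with a matrix $M$, and the other is computed. Changing $M$ changes the controller, but it also changes the computed cost, so the new controller is optimal for a different measure of effort or error. To our knowledge, it has not been determined whether the balance between two \emph{fixed} non-quadratic costs can be changed at all within the framework. This is the question we answer.

Our contributions, all under Assumptions \ref{as:cost} and \ref{as:A} below, are the following.

\textbf{Three Weights Force a Linear Closed Loop:} If $q$ is even and the Riccati-like equation for $(q,\rho r)$ is solvable for three values of $\rho$, then $q$ is quadratic (Theorem \ref{thm:two}). For invertible $B$ and differentiable $r$, the same limit applies to the form of the feedback law in \cite{HHG}, with any gain matrix (Corollary \ref{cor:form}).

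\textbf{Two Weights Are Possible:} For invertible $B$, we construct even non-quadratic costs that solve the equation at any two prescribed weights. The exceptions are the plants with $A=aI$ and $|a|<1$, for which we prove that no such costs exist (Theorem \ref{thm:plants}).

\textbf{The Role of Symmetry:} A strongly convex non-quadratic $q$ that need not be even allows at most $2n$ weights, and this number is attained for every $n$ (Theorem \ref{thm:2n}).

\textbf{Examples:} The bang-bang, exponential and elastic-net costs of \cite{HHG} allow at most one weight. We also give a closed-form pair for the integrator that allows two.

The main tool is a description of the convex solutions of $\psi+\kappa\psi^*=\text{quadratic}$, for $\kappa>1$. In one dimension, $\psi'$ satisfies a second-order iterative equation of the kind solved through characteristic roots by Nabeya \cite{Nab} and by Matkowski and Zhang \cite{MZ}. For quadratic $\psi$, the equation becomes a matrix equation studied in \cite{AMT,ERR}, and we borrow the monotone iteration used there. The equation $f=f^*$ and its linear deformations, in which the conjugate has the opposite sign, are treated in \cite{Mor,IRR}.

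\section{Preliminaries}

\subsection{Notations}
For a symmetric matrix $U$, we write $[U](y)=\frac12y^\top Uy$, and we call functions of this form \emph{quadratic}. A closed convex function is proper and lower semicontinuous. Its Fenchel conjugate is $f^*$, and $(f\ic h)(y)=\inf_s\{f(s)+h(y-s)\}$. The norm $\|\cdot\|$ is Euclidean.

Let $h$ be finite and convex. A symmetric matrix $L$ is a \emph{lower curvature bound} for $h$ if $h-[L]$ is convex, and $U$ is an \emph{upper curvature bound} if $[U]-h$ is convex. In that case $L\preceq U$. If there is a greatest lower bound and a least upper bound in the order $\preceq$, we call them the \emph{extreme curvatures} of $h$. They are determined by $h$.

\subsection{The Bregman Controller}
Consider the system
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\]
with i.i.d.\ symmetric noise of finite covariance. The state cost in \cite{HHG} is the Bregman divergence $D_q(Ax_k+Bu_k,-w_k)$. For even $q$, its expectation over $w_k$ is $q(Ax_k+Bu_k)$ plus a constant. With a weight $\rho>0$ on the control cost, the objective is thus the long-run average of
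\begin{equation}\label{eq:stage}
q(Ax_k+Bu_k)+\rho\,r(u_k).
\end{equation}
We take \eqref{eq:stage} as the stage cost also when $q$ is not smooth or not even.

Put $g(\zeta)=r^*(-B^\top\zeta)$. The Riccati-like equation of \cite[Theorem 1]{HHG} for the pair $(q,\rho r)$ asks for $M\succ0$ such that
\begin{equation}\label{eq:ric}
p^*(\xi)+\rho\,g(\xi/\rho)=[N](\xi)\quad\forall\xi,\qquad p=q+[M],\qquad N=AM^{-1}A^\top.
\end{equation}
Our $M$ is twice the matrix in \cite{HHG}. Under the hypotheses of that theorem, the optimal controller is
\begin{equation}\label{eq:law}
u=\nabla r^*\bigl(-\rho^{-1}B^\top A^{-\top}Mx\bigr).
\end{equation}

\subsection{Facts from Convex Analysis}
We use the following standard results \cite{Mor,RW}.

\begin{lemma}\label{lem:facts}
Let $f$ be closed and convex, and let $U\succ0$.
\begin{itemize}
\item \textbf{Curvature Duality:} $f$ is finite with $[U]-f$ convex if and only if $f^*-[U^{-1}]$ is convex.
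\item \textbf{Envelopes:} $f\ic[U]$ is finite, convex and $C^1$, and the infimum is attained. Its conjugate is $f^*+[U^{-1}]$, so it determines $f$.
\item \textbf{Moreau's Decomposition:} $f\ic[U]+(f^*\circ U)\ic[U]=[U]$.
\item \textbf{Lines:} If $f$ is finite and constant on a line, it is invariant under translations along that line.
\item \textbf{Alexandrov's Theorem:} $f$ has a second-order Taylor expansion at almost every interior point of $\dom f$.
\end{itemize}
\end{lemma}

\section{Admissible Weights and the Two-Weight Theorem}

\subsection{Problem Statement}
\begin{problem}
Fix $A$, $B$, $q$ and $r$. Call a weight $\rho>0$ \emph{admissible} if \eqref{eq:ric} has a solution $M\succ0$, which may depend on $\rho$. How many admissible weights can there be when $q$ is not quadratic?
\end{problem}

\subsection{Assumptions}
\begin{assumption}\label{as:cost}
The functions $q$ and $r$ are closed and convex, take values in $[0,\infty]$, and vanish exactly at the origin. The function $q$ is finite near the origin.
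\end{assumption}
\begin{assumption}\label{as:A}
The matrix $A$ is invertible.
\end{assumption}

These assumptions are in force throughout. They cover the strictly convex costs of \cite[Theorem 1]{HHG}, and they also allow kinks and hard constraints.

Equation \eqref{eq:ric} is equivalent to the Bellman equation
\begin{equation}\label{eq:bell}
\min_u\{\rho\,r(u)+p(Ax+Bu)\}=[M](x)\quad\forall x.
\end{equation}
Indeed, the left side of \eqref{eq:ric} is the conjugate of $\Psi(z)=\inf_u\{\rho r(u)+p(z+Bu)\}$, and a convex function with an everywhere finite closure equals its closure. The minimum is attained because $r$ has compact sublevel sets. If $u$ is a minimizer at $x$, then $\rho r(u)+p(\cdot+Bu)$ majorizes $\Psi$ and touches it at $Ax$. Hence
\begin{equation}\label{eq:kkt}
A^{-\top}Mx\in\partial p(Ax+Bu).
\end{equation}
In particular, the closed loop is linear when $q$ is quadratic.

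\subsection{Comparing Two Weights}\label{sec:compare}
For the rest of this subsection and the next, suppose that $q$ is not quadratic and that $\rho_1<\rho_2$ are admissible. Let $M_i,N_i,p_i$ be as in \eqref{eq:ric}, and set $\kappa=\rho_2/\rho_1$.

\subsubsection{Eliminating the Control Cost}
We first show that
\begin{equation}\label{eq:order}
M_1/\rho_1\succ M_2/\rho_2.
\end{equation}
Run the noise-free system from $x_0$ with minimizers of \eqref{eq:bell} for $\rho_1$. Telescoping shows that $\sum_kq(x_{k+1})<\infty$, so $x_k\to0$. Using the same inputs in \eqref{eq:bell} for $\rho_2$, we get
\[
[M_1](x_0)=\sum_{k\ge0}\bigl(q(x_{k+1})+\rho_1r(u_k)\bigr),\qquad
[M_2](x_0)\le\sum_{k\ge0}\bigl(q(x_{k+1})+\rho_2r(u_k)\bigr).
\]
Therefore $[M_1/\rho_1-M_2/\rho_2](x_0)\ge(\rho_1^{-1}-\rho_2^{-1})\,q(x_1)\ge0$. If the left side vanished on a line, then $x_1=0$ for every $x_0$ on that line. By \eqref{eq:kkt}, $\partial p_1(0)$ would contain a line, which is impossible because $p_1$ is finite near $0$. This proves \eqref{eq:order}.

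It follows that $C=\kappa N_2-N_1\succ0$. Evaluate \eqref{eq:ric} for $\rho_2$ at $\kappa\xi$, divide by $\kappa$, and subtract \eqref{eq:ric} for $\rho_1$. The terms in $g$ cancel, leaving
\[
(p_2/\kappa)^*=p_1^*+[C].
\]
A change of state coordinates acts on $C$ by congruence, so we may take $C=I$. With $\psi=p_1+[I]$, we then have $p_2=\kappa\,(p_1\ic[I])=\kappa\,([I]-\psi^*)$. Since also $p_2=\psi+[M_2-M_1-I]$, we obtain
\begin{equation}\label{eq:fe}
\psi+\kappa\psi^*=[W],
\end{equation}
where $W=(\kappa+1)I+M_1-M_2$.

\subsubsection{The Normal Form}
\begin{lemma}\label{lem:nf}
Let $\kappa>1$, let $W$ be symmetric, and let $\psi\ge0$ be a closed convex solution of \eqref{eq:fe} with $\psi(0)=0$. Then there are a subspace $V$, a symmetric $\Lambda$ on $V$ with $0\prec\Lambda\prec\sqrt\kappa I$, a symmetric $H$ on $V^\perp$, and a closed convex $f:V\to[0,\infty]$ with $f(0)=0$, such that the following hold with $\Omega=\kappa\Lambda^{-1}-\Lambda$.
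\begin{enumerate}
\item[(a)] $\psi(v+v')=[\Lambda](v)+(f\ic[\Omega])(v)+[H](v')$ for $v\in V$ and $v'\in V^\perp$.
\item[(b)] $f(\Lambda s)=\kappa f(s)$ for all $s$. The set $\dom f$ has nonempty interior in $V$, and $f$ does not vanish identically on any line through $0$.
\item[(c)] $\psi$ has extreme curvatures $H^-=\Lambda\oplus H$ and $H^+=\kappa\Lambda^{-1}\oplus H$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The coordinates and the normal form depend on the chosen pair of weights. Part (c) lets us extract quantities that do not.

\subsubsection{An LQR Problem Shared by All Weights}
\begin{lemma}\label{lem:lqr}
The functions $q$ and $g$ have extreme curvatures $Q^\pm\succeq0$ and $G^\pm\succeq0$. Put $Q=Q^-$, $G=G^-$, $\Delta=Q^+-Q^-$ and $\Sigma=G^+-G^-$. Then $\Sigma\Delta$ has a smallest positive eigenvalue $\sigma$, and there are vectors $e,c$ with $c^\top e=1$ such that, for \emph{every} admissible $\rho$ with solution $M$,
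\begin{equation}\label{eq:lqr}
P^{-1}+G/\rho=AM^{-1}A^\top,\qquad P=Q+M,\qquad Pe=\pi c.
\end{equation}
Here $\pi=\pi(\rho)$ is the positive solution of
\begin{equation}\label{eq:pi}
\rho=\sigma\pi(\pi+1).
\end{equation}
Moreover, $1/\pi$ is the smallest positive eigenvalue of $P^{-1}\Delta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:nf}(c), $q$ has extreme curvatures $Q^\pm=H^\pm-I-M_1$. We have $Q^-\succeq0$ because $q$ is convex, and $\Delta\ne0$ because $q$ is not quadratic.

Let $\rho$ be admissible. The extreme curvatures of $p$ are $P$ and $P+\Delta$. By curvature duality, $(P+\Delta)^{-1}$ and $P^{-1}$ are extreme among the positive definite curvature bounds for $p^*$. Any lower or upper bound becomes positive definite after a suitable strict convex combination with the corresponding one of these two, so they are extreme among all bounds. By \eqref{eq:ric}, $g$ has extreme curvatures
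\[
G^-=\rho(N-P^{-1}),\qquad G^+=\rho\bigl(N-(P+\Delta)^{-1}\bigr),
\]
and $G^-\succeq0$ because $g$ is convex. This gives the first equation in \eqref{eq:lqr}.

The matrix $X=P^{-1}\Delta$ is nonzero and diagonalizable, with nonnegative eigenvalues, and
\[
\Sigma\Delta=\rho\,X^2(I+X)^{-1}.
\]
Since $t\mapsto t^2/(1+t)$ is strictly increasing on $[0,\infty)$, the matrices $X$ and $\Sigma\Delta$ have the same eigenspaces, in the same order. The eigenvalue of $X$ corresponding to $\sigma$ is $1/\pi$. Take an eigenvector $e$ of $\Sigma\Delta$ for $\sigma$, scaled so that $e^\top\Delta e=1$, and put $c=\Delta e$. These vectors do not depend on $\rho$, and $Xe=e/\pi$ means $Pe=\pi c$.
\end{proof}

Return to the pair $\rho_1<\rho_2$, and write $\pi_i=\pi(\rho_i)$. At $\rho_1$ we have $P=H^--I\succ0$ and $\Delta=\Omega\oplus0$. Thus $\Lambda\succ I$, and the positive eigenvalues of $P^{-1}\Delta$ are $(\kappa/t-t)/(t-1)$, where $t$ ranges over the eigenvalues of $\Lambda$. This expression decreases in $t$. With $\lambda=\|\Lambda\|\in(1,\sqrt\kappa)$, we get
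\[
\pi_1=\frac{\lambda-1}{\kappa/\lambda-\lambda}.
\]
The number $\pi'=\kappa\pi_1/\lambda$ satisfies $\pi'+1=\lambda(\pi_1+1)$. Hence $\pi'(\pi'+1)=\kappa\pi_1(\pi_1+1)$, and so $\pi'=\pi_2$. We conclude that
\begin{equation}\label{eq:ratios}
\frac{\pi_2+1}{\pi_1+1}=\lambda,\qquad \frac{\pi_2}{\pi_1}=\frac\kappa\lambda>\sqrt\kappa.
\end{equation}

\subsection{Even State Costs}
Now let $q$ be even. Then $\phi=f\ic[\Omega]$ is even, and so is $f$. The set $\dom f$ is symmetric, convex and has nonempty interior, so it is a neighborhood of $0$. Since $\Lambda\succ I$, the relation $f\circ\Lambda=\kappa f$ shows that $f$ is finite on $V$.

Also, $f(s)>0$ for $s\neq0$. Otherwise the zero set of $f$ would contain the unbounded sequence $\Lambda^js$. Being closed, convex and symmetric, it would then contain a line through $0$.

We now measure how fast $q$ departs from its quadratic part. Define
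\[
\beta(\varepsilon)=\max_{\|y\|\le\varepsilon}\bigl(q(y)-[Q](y)\bigr)=\max_{v\in V,\ \|v\|\le\varepsilon}\phi(v).
\]
If $\|v\|\le\lambda^{-j}$, then $\phi(v)\le f(v)=\kappa^{-j}f(\Lambda^jv)$ and $\|\Lambda^jv\|\le1$. For the opposite estimate, let $v_0$ be a unit eigenvector of $\Lambda$ for $\lambda$. Since $\Lambda^{-2}\succeq\kappa^{-1}I$ and $\Lambda$ commutes with $\Omega$,
\[
\phi(\lambda^{-j}v_0)=\min_s\bigl\{\kappa^{-j}f(s)+[\Omega]\bigl(\Lambda^{-j}(v_0-s)\bigr)\bigr\}\ge\kappa^{-j}\phi(v_0)>0.
\]
Thus $\kappa^j\beta(\lambda^{-j})$ stays between two positive constants. As $\beta$ is monotone,
\begin{equation}\label{eq:alpha}
\alpha:=\lim_{\varepsilon\to0}\frac{\log\beta(\varepsilon)}{\log\varepsilon}=\frac{\log\kappa}{\log\lambda}>2.
\end{equation}

Neither this limit nor $\sigma$ changes under a linear change of state coordinates. Both numbers are therefore determined by $q$ and $g$, regardless of which two admissible weights were compared. By \eqref{eq:pi} and \eqref{eq:ratios}, the identity $\lambda^\alpha=\kappa$ says that
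\begin{equation}\label{eq:pair}
\frac{(\pi_1+1)^{\alpha-1}}{\pi_1}=\frac{(\pi_2+1)^{\alpha-1}}{\pi_2}.
\end{equation}
So the function $(\pi+1)^{\alpha-1}/\pi$ has the same value at all admissible weights. Its logarithmic derivative is
\[
\frac{(\alpha-2)\pi-1}{\pi(\pi+1)},
\]
which has one positive zero. The function thus takes no value three times.

Finally, $0\le p-[P]=o(\|y\|^2)$ at the origin. Using $y=P^{-1}\xi$ in the definition of $p^*$ gives $0\le[P^{-1}]-p^*=o(\|\xi\|^2)$. By \eqref{eq:ric} and \eqref{eq:lqr}, the same estimate holds for $g-[G]$. We have proved the following theorem.

\begin{theorem}[Two-Weight Theorem]\label{thm:two}
Let Assumptions \ref{as:cost} and \ref{as:A} hold, and let $q$ be even and not quadratic. Then at most two weights are admissible. If two are admissible, they satisfy \eqref{eq:pair}, the cost $q$ is finite with a Lipschitz gradient, and for some $G\succeq0$,
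\begin{equation}\label{eq:growth}
g\ge[G]\ \text{ on }\R^n,\qquad g(\zeta)=[G](\zeta)+o(\|\zeta\|^2)\ \text{ as }\zeta\to0.
\end{equation}
\end{theorem}

\subsection{Discussion on Controller Tuning}
In the design procedure of \cite{HHG}, one fixes $q$ and obtains a control cost from each feasible $M$. For even non-quadratic $q$, Theorem \ref{thm:two} says that no three distinct control costs obtained in this way are proportional.

One might still hope to keep the form \eqref{eq:law}, a linear map followed by $\nabla r^*$, and to find the gain by other means. For invertible $B$, this does not help.

\begin{corollary}\label{cor:form}
In the setting of Theorem \ref{thm:two}, let $B$ be invertible and let $r$ be finite and differentiable. There are at most two weights for which the average-cost Bellman equation
\[
J(x)+\bar J=\min_u\{\rho\,r(u)+q(Ax+Bu)+\E J(Ax+Bu+w)\},\qquad \bar J\in\R,
\]
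has a finite convex solution $J$ and a minimizer $u(x)$ with $\nabla r(u(x))$ linear in $x$.
\end{corollary}

\begin{proof}
Fix $x$ and put $y=Ax+Bu(x)$. Up to a constant, the differentiable function $x'\mapsto\rho r(B^{-1}(y-Ax'))$ majorizes $J$ and touches it at $x$. Since $J$ is convex, it is differentiable there, with $\nabla J(x)=-\rho A^\top B^{-\top}\nabla r(u(x))$. This gradient is linear, so $J=[M]+\text{const}$ with $M\succeq0$. The noise now contributes only a constant, and evaluation at $x=0$ shows that the constants cancel. Hence \eqref{eq:bell} holds. If $[M](x)=0$, then $u(x)=0$ and $Ax=0$. So $M\succ0$ and $\rho$ is admissible.
\end{proof}

\section{Designing Costs with Several Weights}

Lemma \ref{lem:lqr} suggests a construction: find an LQR problem satisfying \eqref{eq:lqr}, and add a non-quadratic term in the direction $c$. When $B$ is invertible, a change of input coordinates gives $B=I$. We may then prescribe $g$ and set $r(u)=g^*(-u)$.

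\begin{lemma}\label{lem:build}
Suppose that $Q,G\succeq0$, $M\succ0$, $c^\top e=1$ and $\sigma,\pi,\rho>0$ satisfy \eqref{eq:lqr} and \eqref{eq:pi}. Let $f:\R\to[0,\infty]$ be closed and convex with $f(0)=0$. Then \eqref{eq:ric} holds for
\begin{align}
q(y)&=[Q](y)+\min_s\bigl\{f(s)+\tfrac12(c^\top y-s)^2\bigr\},\label{eq:q}\\
g(\zeta)&=[G](\zeta)+\min_s\bigl\{\rho^{-1}f\bigl(\sigma(\pi+1)s\bigr)+\tfrac\sigma2(e^\top\zeta-s)^2\bigr\}.\label{eq:g}
\end{align}
\end{lemma}

\begin{proof}
Since $P^{-1}c=e/\pi$ and $c^\top P^{-1}c=1/\pi$,
\begin{align*}
[P^{-1}](\xi)-p^*(\xi)&=\min_{y,s}\bigl\{[P](y-P^{-1}\xi)+\tfrac12(c^\top y-s)^2+f(s)\bigr\}\\
&=\min_s\Bigl\{f(s)+\frac{\pi}{2(\pi+1)}\Bigl(\frac{e^\top\xi}{\pi}-s\Bigr)^2\Bigr\}.
\end{align*}
Replacing $s$ by $\sigma(\pi+1)s$ turns the last expression into $\rho g(\xi/\rho)-[G/\rho](\xi)$. Now apply \eqref{eq:lqr}.
\end{proof}

To obtain several admissible weights, we need \eqref{eq:lqr} to hold at each of them with the same $Q,G,e,c,\sigma$, and we need \eqref{eq:g} to give the same function each time.

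\subsection{Selecting Even Costs}
Given two weights and their values $\pi_1<\pi_2$, define $\alpha$ by \eqref{eq:pair}. Then $\alpha>2$, because $\pi_2/\pi_1>(\pi_2+1)/(\pi_1+1)>1$. If $f$ is a positive multiple of $|s|^\alpha$, then \eqref{eq:g} is the same at both weights. It remains to decide when \eqref{eq:lqr} can hold twice.

\begin{theorem}\label{thm:plants}
Let $A$ and $B$ be invertible, and let $0<\rho_1<\rho_2$. The following are equivalent.
\begin{enumerate}
\item[(i)] Both weights are admissible for some pair $(q,r)$ satisfying Assumption \ref{as:cost}, with $q$ even and not quadratic.
\item[(ii)] $A$ is not of the form $aI$ with $|a|<1$.
\end{enumerate}
When (ii) holds, both costs can be chosen finite, even, $C^1$ and strictly convex.
\end{theorem}

The proof is in the Appendix. These costs meet the hypotheses of \cite[Theorem 1]{HHG}, so the bound of Theorem \ref{thm:two} is attained within the original framework.

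\subsection{Selecting Asymmetric Costs}
If $f$ is the indicator function of a half-line, then \eqref{eq:g} does not depend on the weight at all. The obstruction \eqref{eq:pair} disappears, and only \eqref{eq:lqr} limits the number of weights.

\begin{theorem}\label{thm:2n}
Let Assumptions \ref{as:cost} and \ref{as:A} hold, and let $q$ be strongly convex and not quadratic. Then at most $2n$ weights are admissible. For every $n\ge1$, exactly $2n$ weights are admissible for some plant with $B=I$ and some strongly convex, $C^1$, piecewise quadratic costs.
\end{theorem}

The proof, including the explicit plant and costs, is in the Appendix.

\section{Applications and Examples}

\subsection{Bang-Bang and Exponential Control Costs}
Consider a scalar plant with $b\ne0$. The bang-bang cost of \cite{HHG}, taken closed, is $u^2$ for $|u|\le t$ and $\infty$ elsewhere. The exponential cost is $e^{|u|}-|u|-1$. In both cases $g''(0)>0$, while $g(\zeta)=o(\zeta^2)$ at infinity, so \eqref{eq:growth} fails. A quadratic $q$ has no admissible weight here, since it would make $g$ quadratic. Hence, with any even state cost, at most one weight is admissible.

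\subsection{Elastic-Net and Safety State Costs}
The elastic-net cost $|y|+\epsilon y^2$ of \cite{HHG} is not differentiable. The box-constrained state cost used for safety in \cite{HCHH} is not finite. By Theorem \ref{thm:two}, each has at most one admissible weight, whatever the control cost.

\subsection{An Integrator with Two Weights}
Let $a=b=1$. Then \eqref{eq:lqr} holds with $Q=G=0$, $e=c=\sigma=1$ and $M=\pi$. Take $f(s)=\frac2{27}|s|^3$ and $\pi\in\{\frac12,2\}$. Lemma \ref{lem:build} gives
\[
r(u)=\tfrac12u^2+\tfrac23|u|^{3/2},\qquad q(y)=\tfrac{81}4\,r^*\bigl(\tfrac29y\bigr).
\]
The derivative of $r^*$ is
\[
h(v)=\operatorname{sign}(v)\Bigl(\sqrt{|v|+\tfrac14}-\tfrac12\Bigr)^2.
\]
The admissible weights, value functions and controllers are
\[
\begin{array}{lll}
\rho=\tfrac34:\quad&[M](x)=\tfrac14x^2,\quad&u=-h(2x/3),\\[2pt]
\rho=6:&[M](x)=x^2,&u=-h(x/3).
\end{array}
\]
For instance, at $\rho=6$ and $x=6$ we have $u=-1$ and $q'(5)=2$, so $p'(5)=Mx=\rho r'(1)=12$. By Theorem \ref{thm:two}, no other weight is admissible, including those between $\frac34$ and $6$.

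\section{Conclusion}
Under Assumptions \ref{as:cost} and \ref{as:A}, the Riccati-like equation for a fixed pair of costs with even non-quadratic $q$ can be solved at two weights but never at three. For strongly convex non-quadratic $q$ without symmetry, the corresponding number is $2n$. Tracing the whole trade-off curve of such a pair therefore requires non-quadratic value functions. Both upper bounds include underactuated plants. We have not determined which underactuated plants attain two weights, or whether the bound $2n$ holds without strong convexity.

\begin{thebibliography}{99}
\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice-Hall, 1990.
\bibitem{JSS} A. Jadbabaie, D. Shah, and S. R. Sinclair, ``Multi-objective LQR with linear scalarization,'' arXiv:2408.04488, 2024.
\bibitem{HHG} B. Hassibi, J. Hajar, and R. Ghane, ``Beyond quadratic costs in LQR: Bregman divergence control,'' in \emph{Proc. IEEE CDC}, 2025, arXiv:2505.00317.
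\bibitem{HGH} J. Hajar, R. Ghane, and B. Hassibi, ``Beyond quadratic costs: A Bregman divergence approach to $H_\infty$ control,'' in \emph{Proc. IEEE CDC}, 2025, arXiv:2505.00319.
\bibitem{HCHH} J. Hajar, S.-J. Chung, F. Y. Hadaegh, and B. Hassibi, ``A Bregman divergence approach for tracking of linear systems with convex costs,'' arXiv:2612.12083, 2026.
\bibitem{OISO} G. Ouerdane, S. Ibrahim, S. Streif, and P. Osinenko, ``Converse optimality for controller evaluation under information constraints,'' arXiv:2610.30954, 2026.
\bibitem{Nab} S. Nabeya, ``On the functional equation $f(p+qx+rf(x))=a+bx+cf(x)$,'' \emph{Aequationes Math.}, vol. 11, 1974.
\bibitem{MZ} J. Matkowski and W. Zhang, ``Method of characteristics for functional equations in polynomial form,'' \emph{Acta Math. Sinica}, vol. 13, 1997.
\bibitem{AMT} W. N. Anderson, T. D. Morley, and G. E. Trapp, ``Positive solutions to $X=A-BX^{-1}B^*$,'' \emph{Linear Algebra Appl.}, vol. 134, 1990.
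\bibitem{ERR} J. C. Engwerda, A. C. M. Ran, and A. L. Rijkeboer, ``Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$,'' \emph{Linear Algebra Appl.}, vol. 186, 1993.
\bibitem{Mor} J. J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol. 93, 1965.
\bibitem{IRR} A. N. Iusem, D. Reem, and S. Reich, ``Fixed points of Legendre--Fenchel type transforms,'' arXiv:1708.00464, 2017.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:nf}}

\textbf{Curvature bounds.} Both $\psi$ and $\psi^*$ are nonnegative, so both are finite by \eqref{eq:fe}. The Fenchel--Young inequality gives $[W](y)\ge\|y\|^2$, so $W\succ0$. We have the identities
\[
[W-\kappa U^{-1}]-\psi=\kappa\bigl(\psi^*-[U^{-1}]\bigr),\qquad
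[(W-L)/\kappa]-\psi^*=\bigl(\psi-[L]\bigr)/\kappa.
\]
By curvature duality, if $U\succ0$ is an upper curvature bound for $\psi$, then so is $W-\kappa U^{-1}$. Likewise, if $L\prec W$ is a lower curvature bound, then so is $\kappa(W-L)^{-1}$.

Iterate these maps from $U_0=W$ and $L_0=0$. Every upper bound dominates $L_1=\kappa W^{-1}\succ0$, so all $U_j$ are defined. They are functions of $W$. On the eigenspace of an eigenvalue $w$, they decrease to a positive root of $t^2-wt+\kappa$. Both roots are therefore real and positive.

Let $\Lambda_-$ and $\Lambda_+=\kappa\Lambda_-^{-1}$ act on each eigenspace by the smaller and the larger root. Then $\lim U_j\preceq\Lambda_+$, and $L_j$ increases to $\Lambda_-\prec W$. Convexity is preserved in the limit, so $\Lambda_-$ and $\Lambda_+$ are lower and upper curvature bounds for $\psi$.

\textbf{The envelope.} Put $\Omega=\Lambda_+-\Lambda_-$ and $\phi=\psi-[\Lambda_-]$. The functions $\phi$ and $[\Omega]-\phi$ are convex and are $O(\|y\|^2)$ at $0$, so they are nonnegative. Hence $\phi$ vanishes on $\ker\Omega$ and is invariant under translations in $\ker\Omega$. Both $\psi$ and \eqref{eq:fe} split along $\ker\Omega$ and its orthogonal complement, and $\psi$ is quadratic on the first summand. We may therefore assume $\Omega\succ0$, that is, $\Lambda_-\prec\sqrt\kappa I$.

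The function $\phi^*-[\Omega^{-1}]$ is closed, convex, nonnegative and zero at $0$. Its conjugate $f$ has the same properties, and $\phi=f\ic[\Omega]$.

\textbf{Homogeneity.} Conjugating $\psi=[\Lambda_-]+f\ic[\Omega]$ gives
\[
\psi^*(y)=\sup_s\bigl\{[\Lambda_+^{-1}](y+\Omega s)-[\Omega](s)-f(s)\bigr\}.
\]
All these matrices commute, with $W=\Lambda_-+\Lambda_+$ and $\Lambda_-\Lambda_+=\kappa I$. Expanding the squares shows that
\[
[W](y)-[\Lambda_-](y+\Omega s)+\kappa[\Omega](s)=[\Lambda_-](y)+[\Omega](y-\Lambda_-s).
\]
Consequently
\[
[W]-\kappa\psi^*=[\Lambda_-]+(\kappa f\circ\Lambda_-^{-1})\ic[\Omega].
\]
The left side is $\psi$. Since an envelope determines its function, $f\circ\Lambda_-=\kappa f$.

\textbf{Removing quadratic directions.} Let $S$ be the span of $\dom f$, and let $Z\subseteq S$ be the largest subspace on which $f$ vanishes. Then $f$ is invariant under translations in $Z$. Both subspaces are invariant under the symmetric matrix $\Lambda_-$. With $V=S\cap Z^\perp$, the decomposition $Z\oplus V\oplus S^\perp$ is thus preserved by $\Lambda_\pm$ and $\Omega$.

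The envelope $\phi$ is the sum of $0$ on $Z$, of $f|_V\ic[\Omega]$ on $V$, and of $[\Omega]$ on $S^\perp$. The convex set $\dom f|_V$ contains $0$ and spans $V$, so it has nonempty interior in $V$. Restricting $f$ and $\Lambda_-$ to $V$ proves (a) and (b). From now on, $f$, $\phi$ and $\Omega$ denote the restrictions to $V$.

\textbf{Extremality.} By (a) and Moreau's decomposition, $H^-$ and $H^+$ are curvature bounds for $\psi$. If $V=\{0\}$, there is nothing more to prove. Otherwise, let $\theta=\|\Lambda\|^2/\kappa<1$, and write
\[
\delta h(y;z)=h(y+z)+h(y-z)-2h(y).
\]
An interior point $s$ of $\dom f$ attains the minimum defining $\phi(v)$ for any $v\in s+\Omega^{-1}\partial f(s)$. Using $s\pm z$ as candidates at $v\pm z$ gives $\delta\phi(v;z)\le\delta f(s;z)$.

By Alexandrov's theorem, there are an interior point $s_0$ and a constant $K$ with $\delta f(s_0;z)\le K\|z\|^2$ for small $z$. For each $j$, the point $\Lambda^{-j}s_0$ is also interior, and for sufficiently small $z$,
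\[
\delta f(\Lambda^{-j}s_0;z)=\kappa^{-j}\delta f(s_0;\Lambda^jz)\le K\theta^j\|z\|^2.
\]
A lower curvature bound $L$ satisfies $z^\top Lz\le\delta\psi(y;z)$ for all $y,z$. By (a), it follows that $L\preceq H^-+K\theta^jI$ for every $j$. Hence $L\preceq H^-$.

For upper bounds, write $[\Omega]-\phi=\tilde f\ic[\Omega]$ with $\tilde f=f^*\circ\Omega$. Conjugating (b) gives $\tilde f(\kappa\Lambda^{-1}t)=\kappa\tilde f(t)$. The domain of $\tilde f$ has nonempty interior: otherwise $\dom f^*$ would lie in a hyperplane through $0$, and $f$ would vanish on the normal line. At an Alexandrov point $t_0$ of $\tilde f$, we get, for sufficiently small $z$,
\[
\delta\tilde f\bigl((\kappa\Lambda^{-1})^jt_0;z\bigr)=\kappa^j\,\delta\tilde f\bigl(t_0;(\Lambda/\kappa)^jz\bigr)\le K'\theta^j\|z\|^2.
\]
The preceding argument, applied to $[H^+]-\psi$, shows that every upper curvature bound for $\psi$ dominates $H^+$. This proves (c). \qed

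\subsection{Proof of Theorem \ref{thm:plants}}

\textbf{Necessity.} Suppose that (i) holds and $A=aI$ with $|a|<1$. By \eqref{eq:lqr}, $M_i\preceq a^2P_i$, so $Q\succeq(1-a^2)P_i\succ0$. Choose state coordinates in which $Q=I$. Then \eqref{eq:lqr} reads $G=\rho_i\chi(P_i)$, where
\[
\chi(t)=\frac{a^2}{t-1}-\frac1t,\qquad t^2\chi(t)=\frac{t}{t-1}\bigl(1-(1-a^2)t\bigr).
\]
The eigenvalues of $P_i$ lie in $(1,(1-a^2)^{-1}]$. On this interval $t^2\chi(t)$ is nonnegative and strictly decreasing, and hence so is $\chi$. Thus $P_1$ and $P_2$ are functions of $G$, and they commute.

By \eqref{eq:lqr} and \eqref{eq:ratios}, $P_1^{-1}P_2$ has the eigenvalue $\pi_2/\pi_1>\sqrt\kappa$. Some common eigenvector of $P_1$ and $P_2$ therefore has eigenvalues $t_1,t_2$ with $t_2>\sqrt\kappa\,t_1$. But $\chi(t_1)=\kappa\chi(t_2)$, so $t_2^2\chi(t_2)\ge t_1^2\chi(t_1)$. This is a contradiction.

\textbf{Sufficiency for $A=aI$ with $|a|\ge1$.} By summing costs over coordinates, it suffices to treat $n=1$. Take $e=c=\sigma=1$, and define $\pi_i$ by \eqref{eq:pi}. Then \eqref{eq:lqr} becomes
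\[
(\pi-Q)(\pi+1+G)=a^2\pi(\pi+1),\qquad M=\pi-Q.
\]
This holds at $\pi_1$ and $\pi_2$ provided that
\[
G-Q=(a^2-1)(1+\pi_1+\pi_2),\qquad Q(1+G)=(a^2-1)\pi_1\pi_2.
\]
Eliminating $G$ leaves a quadratic equation with a root $Q\ge0$. Then $G\ge0$ and $M_i>0$.

\textbf{Sufficiency when $A$ is not a multiple of $I$.} Some nonzero vector is not an eigenvector of $A$. We can thus choose coordinates in which $B=I$ and $Ab_1=b_2$, where $b_1,\dots,b_n$ is the standard basis. Put $G=I$ and $Q=\diag(\varepsilon,1/\varepsilon,1,\dots,1)$. Define the LQR cost matrices $P_i$ of the noise-free system by
\[
x_0^\top P_ix_0=\min\sum_{k\ge0}\bigl(x_k^\top Qx_k+\rho_i\|u_k\|^2\bigr).
\]
The first equation in \eqref{eq:lqr}, with $M_i=P_i-Q\succ0$, is the algebraic Riccati equation of this problem.

Using the inputs that are optimal for $\rho_1$ shows that $P_2\preceq\kappa P_1-(\kappa-1)Q\prec\kappa P_1$. Moreover,
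\[
\frac{\rho_i}{1+\varepsilon\rho_i}\le b_1^\top P_ib_1\le\varepsilon+\rho_i.
\]
The upper bound uses $u_0=-b_2$. The lower bound keeps only the costs of the second coordinates of $u_0$ and $x_1$. For small $\varepsilon$, the largest eigenvalue $\mu$ of $P_1^{-1}P_2$ therefore lies in $(\sqrt\kappa,\kappa)$. Set
\[
\lambda=\frac\kappa\mu,\qquad \pi_1=\frac{\lambda-1}{\mu-\lambda},\qquad \pi_2=\mu\pi_1,\qquad \sigma=\frac{\rho_1}{\pi_1(\pi_1+1)}.
\]
Then $\pi_2+1=\lambda(\pi_1+1)$, so \eqref{eq:pi} holds at both weights. Choose an eigenvector $e$ for $\mu$ with $e^\top P_1e=\pi_1$, and put $c=P_1e/\pi_1$. Then $c^\top e=1$ and $P_ie=\pi_ic$.

\textbf{The costs.} In both cases, apply Lemma \ref{lem:build} with $f(s)=|s|^\alpha$ and $\alpha>2$ given by \eqref{eq:pair}. The envelopes in \eqref{eq:q} and \eqref{eq:g} are even, $C^1$, strictly convex and superlinear in their scalar arguments. They vanish faster than quadratically at $0$, so $q$ is not quadratic. Since either $n=1$ or $Q,G\succ0$, the functions $q$ and $g$ are even, $C^1$, strictly convex and superlinear. Hence $r=g^*$ is finite, even, $C^1$ and strictly convex. Both costs vanish exactly at $0$. \qed

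\subsection{Proof of Theorem \ref{thm:2n}}

\textbf{The upper bound.} Suppose that more than $2n$ weights are admissible. Lemma \ref{lem:lqr} does not use evenness, so it applies, and $Q\succ0$ by strong convexity. For any $\pi>0$, put $\rho=\sigma\pi(\pi+1)$ and $z=(e,\pi c)\in\R^{2n}$, and define
\[
T(y,\xi)=(y',\,A^\top\xi+Qy'),\qquad y'=A^{-1}(y+G\xi/\rho).
\]
This is the usual backward state--costate map of LQR. It preserves the symplectic form
\[
\omega\bigl((y,\xi),(\tilde y,\tilde\xi)\bigr)=y^\top\tilde\xi-\xi^\top\tilde y.
\]
Let $F_k(\pi)=\omega(z,T^kz)$ for $k\ge1$.

If $\rho$ is admissible and $\xi=Py$, then \eqref{eq:lqr} gives $A^\top\xi=My'$. Thus $T$ preserves the graph of $P$. This graph contains $z$, and $\omega$ vanishes on it. Hence $F_k(\pi)=0$ at every admissible weight.

The first application of $T$ to $z$ introduces the denominator $\pi+1$, and each later one introduces at most a factor $\pi(\pi+1)$. So $\pi^{k-1}(\pi+1)^kF_k(\pi)$ is a polynomial. As $\pi\to\infty$, the two components of $T^kz$ are $O(1)$ and $O(\pi)$. Thus $F_k=O(\pi)$, and the polynomial has degree at most $2k$. It follows that $F_1,\dots,F_n$ vanish identically.

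For every $\pi>0$, the form $\omega$ therefore vanishes on $\mathcal K=\operatorname{span}\{z,Tz,\dots,T^nz\}$. Such a subspace has dimension at most $n$. These $n+1$ vectors are then linearly dependent, so $\mathcal K$ is invariant under $T$.

Next, $I-T$ is invertible. A fixed point $(y,\xi)$ of $T$ satisfies $(A-I)y=G\xi/\rho$ and $(A^\top-I)\xi=-Qy$, and hence $y^\top Qy+\xi^\top G\xi/\rho=0$. This gives $y=0$, $G\xi=0$ and $A^\top\xi=\xi$. Equation \eqref{eq:lqr}, at any admissible weight, now yields $\xi^\top P^{-1}\xi=\xi^\top M^{-1}\xi$. Since $P\succ M$, we get $\xi=0$.

Let $(y,\xi)=(I-T)^{-1}z\in\mathcal K$ and $d=y-e$. The relations $T(y,\xi)=(y,\xi)-z$ and $\omega(z,(y,\xi))=0$ become
\[
(A-I)d=e+G\xi/\rho,\qquad (A^\top-I)\xi=-\pi c-Qd,\qquad e^\top\xi=\pi(c^\top d+1).
\]
Computing $\xi^\top(A-I)d$ from each of the first two equations and using the third, we obtain
\[
0=\pi+2\pi c^\top d+d^\top Qd+\xi^\top G\xi/\rho\ \ge\ \pi-\pi^2c^\top Q^{-1}c.
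\]
This fails for small $\pi>0$, which proves the upper bound.

\textbf{The example.} Let $\ell=64$ and $B=I$. In the standard basis, set $Ab_j=b_{j+1}$ for $j<n$ and $Ab_n=4b_1$. Take
\[
Q=\diag(\ell,\ell^3,\dots,\ell^{2n-1}),\qquad G=\diag(16\ell^{2n},\ell^2,\ell^4,\dots,\ell^{2n-2}),
\]
with $e=c=b_1$ and $\sigma=1$. If $f$ is the indicator function of $(-\infty,0]$, then \eqref{eq:q} and \eqref{eq:g} become
\[
q(y)=[Q](y)+\tfrac12\max(y_1,0)^2,\qquad g(\zeta)=[G](\zeta)+\tfrac12\max(\zeta_1,0)^2.
\]
Both $q$ and $r(u)=g^*(-u)$ are strongly convex, $C^1$ and piecewise quadratic, and $q$ is not quadratic.

For $\rho=\pi(\pi+1)$, define the continuous scalar functions
\[
P_{n+1}=16\pi,\qquad P_j=\ell^{2j-1}+\bigl(P_{j+1}^{-1}+\ell^{2j}/\rho\bigr)^{-1},\quad j=n,\dots,1.
\]
Whenever $P_1=\pi$, the matrix $P=\diag(P_1,\dots,P_n)$ satisfies \eqref{eq:lqr} with $M=P-Q\succ0$. By Lemma \ref{lem:build}, $\rho$ is then admissible. We locate the sign changes of $P_1-\pi$, using $\sqrt\rho/2<\pi<\sqrt\rho$ for $\rho\ge1$.

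At $\rho=\ell^{4j-1}$ with $1\le j\le n$, the recursion gives
\[
P_1\le\sum_{i\le j}\ell^{2i-1}+\frac{\rho}{\ell^{2j}}\le3\ell^{2j-1}<\frac{\sqrt\rho}2<\pi.
\]
At $\rho=\ell^{4j-3}$ with $1\le j\le n+1$, we have $P_j\ge\ell^{2j-1}$. For $j=n+1$, this follows from $16\pi>8\sqrt\rho$. The recursion then gives
\[
\frac1{P_1}\le\sum_{i<j}\frac{\ell^{2i}}\rho+\frac1{P_j}\le3\ell^{1-2j}<\frac1{\sqrt\rho}<\frac1\pi.
\]
Thus $P_1-\pi$ alternates in sign at the $2n+1$ points $\rho=\ell,\ell^3,\dots,\ell^{4n+1}$, and it has at least $2n$ zeros. By the upper bound, exactly $2n$ weights are admissible. \qed

\end{document}
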